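# Sharp Round-by-Round Thresholds for Distributed Gaussian Database Alignment and Planted Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian planted matching, and in Gaussian database alignment with weakly correlated features, assigning each of $n$ users to her best candidate is exact once the signal exceeds $4\log n$. Global maximum likelihood needs only $2\log n$. We determine how much coordination it takes to close this gap when both sides have $n$ users. Each user holds her own row or record and broadcasts $b\le n^{o(1)}$ bits in each of a fixed number $t$ of rounds. For every $t$ and every signal strength $x\log n$ with $x>1$, an explicit recursion gives the optimal exponent of the number of errors. A protocol with $O(\log n)$-bit messages comes arbitrarily close to this exponent, and no protocol improves on it. The exact alignment thresholds for $x$ are $4,\ \tfrac32+\sqrt2,\ \tfrac{64}{25},\dots$, and the $t$-th is $2+\frac1{2t}+O(t^{-3/2})$. For database alignment, the second database is public, and the converse assumes that the largest squared canonical correlation is $o(1/(b\log n))$, with $b\ge\log n$.

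## 1 Introduction

Data alignment asks which records in two collections describe the same individual, when the identifiers are gone and only correlation remains. One can look up each record separately, or solve a single assignment problem over all of them. The first method needs no coordination between users. The second is more accurate, because a candidate that clearly belongs to one user can be ruled out for everyone else.

For database alignment, sharp conditions for exact recovery are known for finite alphabets [1] and for Gaussian features [2]. Error counts for maximum likelihood were studied in [3]. Recent work shows that, for high-dimensional Gaussian features, partial recovery is impossible below the almost-exact threshold [4, 5]. Planted matching replaces the scores of pairs by independent random weights [6], and its recovery threshold was established in [7, 8]. The optimal estimators in these works see all the data at once.

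The closest work is that of Dai, Cullina and Kiyavash [9], who treat both Gaussian models and compare maximum likelihood with its relaxations. Their bounds give exact alignment at signal $4\log n$ for maximum row estimation and at $2\log n$ for maximum likelihood. Below $2\log n$, their error exponent for maximum likelihood follows an ellipse, which ends in a jump from $\sqrt n$ errors to none. They explain the value of the one-to-one constraint informally, through chain reactions of corrections. This leaves open whether the gap is inherent to row-wise processing, and how much interaction is needed to close it.

Interaction in matching is usually measured in the blackboard model of Dobzinski, Nisan and Oren [10]. There each vertex on one side knows its own edges and speaks briefly in each round. Round lower bounds are known for approximating a maximum matching on specially constructed inputs [11, 12]; see [13] for the related demand-query model. In distributed estimation, interactive protocols have been separated from non-interactive ones [14]. We know of no earlier sharp threshold for a given number of rounds in either Gaussian alignment model.

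We find these thresholds, and the optimal error exponents below them, for every fixed number of rounds. The results are for balanced instances with short messages and, for databases, weak features. Maximum row estimation has the optimal one-round exponent. The ellipse of [9] is the fixed point of our recursion, and the jump occurs where that fixed point disappears. Past it, a second obstruction appears, formed by chains of false pairs that imitate true ones. Because of these chains, exact alignment at signal $(2+\varepsilon)\log n$ takes about $1/(2\varepsilon)$ rounds when $\varepsilon$ is small.

Our protocol uses the dual prices of the assignment problem [15]. The converse uses the rectangle property of transcripts and the general plan of round elimination, as in pointer chasing [16] and in [11, 12]. One step of Lemma 4 is a Gaussian analogue of a concentration result for spherical caps in [17].

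## 2 Model

### 2.1 Notation

Logarithms are natural. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. We write $\gamma_v$ for the law $\mathcal N(v,I)$, and $\gamma=\gamma_0$. Users on the first side are called rows and those on the second side are called columns. There are $n$ of each, and the true matching $\pi$ is a uniformly random bijection from rows to columns.

### 2.2 Correlated Gaussian Databases

Row $i$ has a feature vector $A(i)$ and column $j$ has a feature vector $B(j)$. Given $\pi$, the pairs $(A(i),B(\pi(i)))$ are independent, with a known jointly Gaussian law that may depend on $n$. Let $\rho_1,\dots,\rho_d$ be its canonical correlations and $\rho_{\max}$ the largest. The signal strength is the mutual information $\zeta=-\frac12\sum_\ell\log(1-\rho_\ell^2)$.

**Problem setting:** The database $B$ is public. Only row $i$ knows $A(i)$.

### 2.3 Planted Matching on Gaussian Bigraph

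Given $\pi$, the weights $W_{ij}$ are independent Gaussians of unit variance. The mean is $\mu>0$ if $j=\pi(i)$ and $0$ otherwise. The signal strength is $\zeta=\mu^2/2$.

**Problem setting:** Only row $i$ knows $(W_{ij})_j$.

### 2.4 Algorithms

A **$(t,b)$-protocol** has $t$ rounds. In each round, all rows simultaneously write $b$ bits each on a public board. A message may depend on the row's input, the public data, all earlier rounds, and public or private randomness. A referee then reads the board and outputs a map $\hat\pi$ from rows to columns, not necessarily injective. An error is a row with $\hat\pi(i)\ne\pi(i)$. Computation is unrestricted.

Maximum row estimation is a one-round protocol. The model also covers auctions with $t$ rounds of short bids, and algorithms that make $t$ batches of a few nearest-neighbour queries per row.

## 3 Results

Throughout, $t$ is fixed and $\zeta/\log n\to x$ for a constant $x>1$. The following conditions concern database alignment only.

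**Condition 1 (Weak features, as in [9]).** $\rho_{\max}\to0$.

**Condition 2 (Features weak relative to the message length).** $\rho_{\max}^2\,b\log n\to0$.

Define
$$h(u)=1-(\sqrt x-\sqrt u)^2,\qquad \Delta=2x-2\sqrt{2x}.$$
Set $r_0=1$ and
$$
r_{k+1}=\begin{cases}h(r_k)&\text{if } r_k\ge\frac12,\\[2pt] \max\{h(r_k),\ r_k-\Delta\}&\text{if } 0\le r_k<\frac12.\end{cases}\tag{1}
$$
The sequence stops at its first negative term.

**Proposition 3.1 (The recursion).** The sequence $(r_k)$ is strictly decreasing. There are numbers $4=x_1>x_2>\dots>2$ such that $r_t>0$ for $x<x_t$, $r_t=0$ for $x=x_t$, and one of $r_1,\dots,r_t$ is negative for $x>x_t$. Moreover:

1. If $1<x\le2$, then $r_t\downarrow r_\infty=\frac12\big(1+\sqrt{x(2-x)}\big)$.
2. As $t\to\infty$, $x_t=2+\frac1{2t}+O(t^{-3/2})$.

The first thresholds are as follows, with decimals rounded.

| Rounds $t$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
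|---|---|---|---|---|---|---|---|
| $x_t$ | $4$ | $\frac32+\sqrt2$ | $\frac{64}{25}$ | $2.388$ | $2.288$ | $2.227$ | $2$ |

### 3.1 Achievability

**Theorem 3.2.** Consider planted matching, or database alignment under Condition 1. For every $\varepsilon>0$ there are a constant $C=C(t,x,\varepsilon)$ and a polynomial-time $(t,C\log n)$-protocol that, with high probability,

- makes at most $n^{r_t+\varepsilon}$ errors if $1<x\le x_t$;
- makes no error if $x>x_t$.

The protocol is given in Appendix B and the proof in Appendix C.

### 3.2 Converse results

**Theorem 3.3.** Let $\log n\le b\le n^{o(1)}$. Consider planted matching, or database alignment under Condition 2. If $1<x<x_t$, then for every $\varepsilon>0$, every $(t,b)$-protocol makes at least $n^{r_t-\varepsilon}$ errors with high probability.

The proof is given in Appendix D.

Suppose that $b$ and the model are as in Theorem 3.3, and that $b/\log n\to\infty$. Then $x_t\log n$ is the sharp threshold for exact alignment in $t$ rounds. For $1<x<x_t$, the optimal number of errors is $n^{r_t+o(1)}$.

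### 3.3 Interpretation and intuition behind results

This subsection is informal and is not used in the proofs.

#### 3.3.1 From maximum row estimation to the elliptic boundary

Measure scores in units of $\sqrt{2\log n}$. A false pair reaches level $a$ with probability about $n^{-a^2}$, and about $n^{h(a^2)}$ true pairs fall below level $a$.

Suppose that $n^r$ columns are still in doubt. A short message can only describe a row's largest entries among them, and these lie at level $\sqrt r$. So $n^{h(r)}$ true pairs go unreported. The first step gives $1-(\sqrt x-1)^2$, which is the maximum row exponent of [9]. The fixed-point equation $h(r)=r$ reads $x=1+2\sqrt{r(1-r)}$, which is their ellipse.

#### 3.3.2 The vertical segment

At $x=2$, the graph of $h$ is tangent to the diagonal at $r=\frac12$. For larger $x$ there is no fixed point. This accounts for the jump from $\sqrt n$ errors to none. For each fixed $t$, the exponent is continuous in $x$, so the jump appears only in the limit of many rounds.

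#### 3.3.3 Transition to the linear branch

Iterating $h$ alone would reach zero in $O(\varepsilon^{-1/2})$ rounds at $x=2+\varepsilon$. But the referee does not know exactly which columns are in doubt.

Put $\theta=\sqrt x-1/\sqrt2$. A row whose true pair is unreported may have a false pair at level $\theta$. About $\sqrt n$ true pairs have that level, so the falsely claimed column hides among $\sqrt n$ others. If its own true pair lies below level $1/\sqrt2$, it also goes unreported, and its row can hide a further column. Each link multiplies the number of such chains by $n^{h(1/2)-\theta^2}=n^{-\Delta}$, and each round undoes only one link. This effect first changes the threshold at $t=6$.

#### 3.3.4 The role of dimension

With $d$ equally correlated features, Condition 2 says that $d/(b\log^2n)\to\infty$. Some condition of this kind is needed. If $b\ge d\log^2n$, each row can send its whole record to high precision in the first round.

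## 4 Open questions and future work

We have treated equal user sets, a fixed number of rounds, and messages of $n^{o(1)}$ bits. With messages of polynomial length, longer false structures may take over the role of the single false pairs in Section 3.3.3. How many rounds are needed when $\zeta=2\log n+o(\log n)$? Theorem 3.3 shows only that no constant suffices. It would also be interesting to let the columns speak. Each weight would then be known to two parties, and the product structure used in our converse would be lost.

## Appendix A: Canonical form

Put $s=\sqrt{2\log n}$. In both models there are public vectors $y_1,\dots,y_n$, independent of $\pi$, such that row $i$ holds
$$X_i=s\sqrt x\,y_{\pi(i)}+Z_i,$$
where the $Z_i$ are independent standard Gaussian vectors.

For planted matching, take $y_j=\mu e_j/(s\sqrt x)$.

For databases, affine changes of coordinates produce independent pairs of standard Gaussians with correlations $\rho_\ell$ [9, Appendix B]. Any remaining coordinates are independent noise. Divide coordinate $\ell$ of $A(i)$ by $\sqrt{1-\rho_\ell^2}$, and set
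$$y_{j,\ell}=\frac{\rho_\ell B_\ell(j)}{s\sqrt x\sqrt{1-\rho_\ell^2}}.$$
Under Condition 1, the vectors $sy_j$ are independent centred Gaussians. Their covariance has trace $(1+o(1))s^2$ and operator norm $O(\rho_{\max}^2)$. By Bernstein's inequality,
$$\langle y_j,y_{j'}\rangle=\mathbf 1\{j=j'\}+o(1),\tag{2}$$
except with probability $O(n^{-3})$ for each pair $(j,j')$. Outside Lemma 4, we condition on public vectors that satisfy (2) uniformly.

The **score** $w_{ij}$ is $\langle X_i,y_j\rangle/s$, rounded down to a multiple of $1/\log n$. Given $\pi$, different rows are independent. Any bounded number of unrounded scores in one row are jointly Gaussian, with means $\sqrt x\,\mathbf 1\{j=\pi(i)\}+o(1)$ and covariance $(I+o(1))/s^2$. Hence, uniformly over sets $V$ of boundedly many columns and over bounded values $z_j$,
$$
\Pr[w_{ij}=z_j\text{ for all }j\in V\mid\pi]\le n^{-\sum_{j\in V}(z_j-\sqrt x\,\mathbf 1\{j=\pi(i)\})^2+o(1)}.\tag{3}
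$$
With high probability, all scores lie in $[-c_0,c_0]$, where $c_0=\sqrt x+2$. This interval contains $O(\log n)$ grid points, so summing (3) over values costs a factor $n^{o(1)}$. We write
$$\varphi(z)=1-(\sqrt x-z)^2,$$
so that $h(u)=\varphi(\sqrt u)$.

## Appendix B: Algorithms

If $x>x_t$, decrease $t$ so that $r_t$ is the first negative term, and replace $r_t$ by $\max\{r_t,-\frac12\}$. This convention applies in Appendices B, C.2 and C.3.

For $1\le k\le t$ and $r=r_k$, define
$$
\alpha=\sqrt{1-\max\{r,\tfrac12\}},\qquad \beta=\sqrt x-\alpha,\qquad \sigma=\sigma_k=\beta-\frac{\max\{\frac12-r,0\}}{\sqrt2}.
$$
Fix a small $\eta>0$, and integers $K_k$ with $\eta K_k\ge2+2\sum_{\ell<k}K_\ell$. Start from any ranking of the columns. Round $k$ has three steps.

1. The column of rank $q$ gets the threshold $\sqrt{\log_nq+\eta}$. Each row reports the columns whose scores lie between their thresholds and $c_0$, together with those scores. If more than $K_k$ qualify, it reports only $K_k$ of them.

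2. Among all pairs reported so far, find a partial matching $\hat M$ that maximizes $\sum(w_{ij}-\sigma)$. Also solve the dual program, which minimizes $\sum_iu_i+\sum_j(p_j-\sigma)$ subject to
$$u_i\ge0,\qquad p_j\ge\sigma,\qquad u_i+p_j\ge w_{ij}\ \text{ for reported pairs}.$$
Choose an optimal solution with the largest $\sum_jp_j$.

3. Rank the columns by increasing price $p_j$.

Ties are broken by a fixed rule. Steps 2 and 3 use only the board, so every row can carry them out. The output is the last $\hat M$, completed arbitrarily. Each message has $O(\log n)$ bits.

Call a reported pair *tight* if $u_i+p_j=w_{ij}$. Tight pairs have scores at least $\sigma$. By complementary slackness, pairs of $\hat M$ are tight, unmatched rows have $u_i=0$, and unmatched columns have $p_j=\sigma$.

In addition, **a row with $u_i>0$ has at least two tight pairs.** Otherwise we could lower $u_i$ slightly and raise the price of its matched column by the same amount.

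**Lemma 1.** With high probability, no row ever has more than $K_k$ qualifying entries in round $k$.

*Proof.* Fix $\pi$, a row $i$, and the inputs of the other rows. The ranking used in round $k$ is then determined by the earlier messages of row $i$. These have at most $n^{2\sum_{\ell<k}K_\ell}$ possible values.

For each fixed ranking, (3) bounds the probability that $K_k$ false pairs of row $i$ qualify by
$$n^{o(1)}\Big(\sum_{q\le n}n^{-\eta}/q\Big)^{K_k}=n^{-\eta K_k+o(1)}.$$
A union bound over earlier messages, rows and rounds gives $n^{-1+o(1)}$. Each row has only one true pair. ∎

## Appendix C: Achievability proofs

### C.1 The recursion

*Proof of Proposition 3.1.* The function $h$ is increasing and concave on $[0,1]$, and
$$g(u):=u-h(u)=2\big(\sqrt u-\tfrac12\sqrt x\big)^2+\tfrac x2-1.\tag{4}$$
If $x\le2$, the largest zero of $g$ is $r_\infty\ge\frac12$, and $g>0$ on $(r_\infty,1]$. So only the first branch of (1) is used, and $r_k$ decreases strictly to $r_\infty$.

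If $x>2$, then $g$ and $\Delta$ are positive, so the sequence again decreases strictly. Since $h(\frac12)=\frac12-\frac\Delta2$, the update map is continuous at $\frac12$. It is increasing in $r_k$ and strictly decreasing in $x$. Thus $r_t$ is continuous and strictly decreasing in $x$ wherever it is defined. We have $x_1=4$. For $t\ge2$, $r_t$ is positive at $x=2$ and negative at $x=x_{t-1}$. This defines $x_t$ inductively.

Now let $x=2+\varepsilon$, so that $\Delta=\varepsilon+O(\varepsilon^2)$. The first term below $\frac12$ is at least $\frac12-\frac\Delta2$, and later steps have size at most $\Delta$. So reaching zero takes at least $1/(2\Delta)-1$ steps.

In the other direction, at most $1/(2\Delta)+1$ steps use the linear branch. Every other step has size $g(u)\ge\frac12((u-x/4)^2+\varepsilon)$. Summing over dyadic ranges of $|u-x/4|$ shows that there are $O(\varepsilon^{-1/2})$ such steps. The total is $1/(2\varepsilon)+O(\varepsilon^{-1/2})$, which gives statement 2. ∎

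For $x>2$, (4) also shows that $g$ decreases on $[0,\frac12]$. Therefore, once the linear branch is used, it is used at every later step.

### C.2 Tangent bounds

**Lemma 2.** Let $r=r_k$, with $\alpha,\beta,\sigma$ as in Appendix B. There is $\kappa<0$ such that

(a) $\varphi(z)\le r+2\alpha(z-\sigma)$ for all $z$;

(b) $\varphi(z)-f^2\le\kappa+2\lambda(z-f)$ for all $z,f\ge\sigma$ and $\lambda\in\{\alpha,\beta\}$.

If $k<t$, there is also a number $J$ such that

(c) $h(\min\{u,1\})\le J+\frac\beta\alpha(u-r)$ for all $u\ge r$;

(d) each of $h(r)$, $J+\kappa$ and $J+r+\beta^2-2\beta\sigma$ is at most $r_{k+1}$.

*Proof.* The right side of (a) is the tangent to the concave function $\varphi$ at $\beta$.

*Case $r\ge\frac12$.* Here $\sigma=\beta=\sqrt{r_{k-1}}>\sqrt r\ge\alpha$. Take $\kappa=r-\beta^2<0$ and $J=h(r)$. For $z,f\ge\beta$ we have
$$\varphi(z)\le r+2\lambda(z-\beta),\qquad f^2\ge\beta^2+2\lambda(f-\beta),$$
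which gives (b). Concavity and $h'(r)=(\sqrt x-\sqrt r)/\sqrt r\le\beta/\alpha$ give (c). The last two quantities in (d) both equal $h(r)+\kappa$.

*Case $r<\frac12$.* Here $x>2$ and $\alpha=1/\sqrt2$. Put $c=\beta/\alpha>1$, so that $\Delta=c^2-1$. Maximizing $\varphi(z)-f^2-2\lambda(z-f)$ over all real $z,f$ gives (b), with $\kappa=1-2\alpha\beta=1-c$.

The tangent to $h$ at $\frac12$ has slope $c$. This gives (c) with $J=1-\beta^2-c(\frac12-r)$. Direct substitution gives
$$
\begin{aligned}
J+r+\beta^2-2\beta\sigma&=r-\Delta,\\
J+\kappa&=r-\Delta+(c-1)\Big(\tfrac{c-1}2-(\tfrac12-r)\Big),\\
J-h(r)&=(c+1)\big(\tfrac1{\sqrt2}-\sqrt r\big)^2\le2(c+1)(\tfrac12-r)^2.
\end{aligned}
$$
It remains to bound $J+\kappa$.

- If $\frac12-r\ge\frac{c-1}2$, then $J+\kappa\le r-\Delta$.
- If $\frac12-r<\frac{c-1}2$ and $\Delta\le2$, then $J-h(r)\le(c-1)\Delta/2\le-\kappa$.
- If $\Delta>2$, then $J\le(1-\Delta)/2<-\frac12\le r_{k+1}$. ∎

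### C.3 Proof of Theorem 3.2

Relabel the columns so that $\pi$ is the identity. Regard each true pair as a vertex, and each false pair $(i,j)$ as an arc $i\to j$. A *fork* is a directed path, together with a disjoint, possibly empty, directed path whose last vertex has an arc into the first path. For a fork or a directed cycle $H$, define
$$\mathcal E(H)=\sum_{v\in H}\big(\varphi(w_{vv})+\eta\big)-\sum_{(v\to v')\in H}w_{vv'}^2.$$
For a walk we use the same formula, counting with multiplicity.

**Lemma 3.** With high probability, every fork and every cycle has $\mathcal E\ge0$, and for every $z$, at most $n^z$ vertices lie in forks with $\mathcal E\le z$.

The proof is in Appendix E. Assume the conclusions of Lemmas 1 and 3, and that all scores lie in $[-c_0,c_0]$. The rest of the argument is deterministic. Take $\eta$ smaller than $x-1$ and than every $|\kappa|$. We write $\lesssim$ for an inequality that holds up to an additive term tending to zero with $\eta$, uniformly in $n$.

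Let $F_k$ be the set of vertices $v$ whose true pair is unreported after round $k$, or for which $w_{vv}<\sigma_k$. If $v\notin F_k$ and the arc $v\to v'$ is tight after round $k$, dual feasibility gives $w_{vv}-w_{vv'}\le p_v-p_{v'}$. By Lemma 2(b),
$$
\varphi(w_{vv})+\eta-w_{vv'}^2\le\kappa+\eta+2\lambda(p_v-p_{v'})\quad\text{for }\lambda\in\{\alpha,\beta\}.\tag{5}
$$
In particular, no cycle of tight arcs avoids $F_k$, since such a cycle would have $\mathcal E<0$.

We prove the following statement by induction on $k$.

> $(\mathrm I_k)$ Every vertex of $F_k$ is the last vertex of a path with $\mathcal E\lesssim r_k$.

Call such a path a *witness*. If $w_{vv}<\sigma_k$, the single vertex $v$ is a witness by Lemma 2(a). So only unreported true pairs need attention. After round 1 these have $w_{vv}<\sqrt{1+\eta}$, which proves $(\mathrm I_1)$. Now assume $(\mathrm I_k)$, choose one witness for each vertex of $F_k$, and put $r=r_k$.

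**Step 1: few columns have low prices.** We claim that, for every $q\ge\sigma$,
$$\log_n\#\{j:p_j\le q\}\lesssim r+2\alpha(q-\sigma).\tag{6}$$

Start at $j$. Stop at the current vertex $v$ if it lies on a chosen witness, or if $u_v=0$. Otherwise row $v$ has two tight pairs, so we can follow a tight arc. No vertex repeats, because that would give a tight cycle avoiding $F_k$. By (5) with $\lambda=\alpha$, the vertices and arcs before the stopping vertex $v$ contribute at most $2\alpha(p_j-p_v)$ to $\mathcal E$.

If $v$ lies on a witness, attach that witness and use $p_v\ge\sigma$. Otherwise $v\notin F_k$ and $u_v=0$, so $w_{vv}\le p_v$. Then Lemma 2(a) gives $\varphi(w_{vv})\le r+2\alpha(p_v-\sigma)$. In both cases, $j$ lies in a fork with $\mathcal E\lesssim r+2\alpha(p_j-\sigma)$. Lemma 3 gives (6).

**Step 2: the induction step.** Let $k<t$, and suppose that the true pair of $i$ is still unreported after round $k+1$. Then $i\in F_k$, and $w_{ii}$ is below the threshold of column $i$ in round $k+1$. All prices below are those after round $k$. By (6) and Lemma 2(c),
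$$
\varphi(w_{ii})\lesssim h\big(\min\{r+2\alpha(p_i-\sigma),1\}\big)\le J+2\beta(p_i-\sigma).\tag{7}
$$

If column $i$ is unmatched, then $p_i=\sigma$. So $\varphi(w_{ii})\lesssim h(r)$, and $i$ is its own witness.

Otherwise put $v_0=i$, and let $v_{\ell+1}$ be the row that $\hat M$ matches to column $v_\ell$. Stop at the first $m\ge1$ for which $v_m\in F_k$ or column $v_m$ is unmatched. This happens at the latest on returning to $i$. We obtain a walk $v_m\to\dots\to v_0$ of tight arcs. We now apply (5) with $\lambda=\beta$ and add (7).

- If $v_m\notin F_k$, then $p_{v_m}=\sigma$. The prices telescope, and the walk has $\mathcal E\lesssim J+\kappa$.
- If $v_m\in F_k$, the first arc has score $f\ge p_{v_{m-1}}$, so $-f^2\le\beta^2-2\beta p_{v_{m-1}}$. Prepending the witness of $v_m$ gives a walk with $\mathcal E\lesssim J+r+\beta^2-2\beta\sigma$.

By Lemma 2(d), both bounds are at most $r_{k+1}$. Erasing cycles from the walk cannot increase $\mathcal E$, by Lemma 3. This proves $(\mathrm I_{k+1})$.

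**Step 3: counting errors.** After round $t$, Lemma 3 and $(\mathrm I_t)$ give $\log_n|F_t|\lesssim r_t$. By (6), the same bound holds for the number of unmatched columns, and hence for the number of unmatched rows.

From a wrongly matched row, follow arcs of $\hat M$ until reaching $F_t$ or an unmatched row. This terminates, because no tight cycle avoids $F_t$. If it takes $m$ steps, Lemma 3 and (5) give $0\le m(\kappa+\eta)+O(1)$, since prices are bounded. So $m=O(1)$.

Since $\hat M$ is injective, each endpoint is reached from $O(1)$ rows. For small enough $\eta$, the number of errors is therefore at most $n^{r_t+\varepsilon}$. If $r_t<0$, take $\varepsilon<|r_t|$, and this bound is less than one. ∎

## Appendix D: Converse proofs

All estimates below are uniform over deterministic $(t,b)$-protocols. By averaging, the result then holds for randomized protocols. Put $b'=tb+\log n$.

### D.1 Two tools

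The first tool says that a set which is not too small is sensitive to few columns.

**Lemma 4.** Assume the hypotheses of Theorem 3.3, and fix $a,\delta,\eta\in(0,1)$. With high probability over the public vectors, every Borel set $S$ with $\gamma(S)\ge e^{-b'}$ satisfies
$$\#\{j:\gamma_{asy_j}(S)<(1-\delta)\gamma(S)\}\le n^{a^2+\eta}.$$

The proof is in Appendix F. Only finitely many pairs $(a,\eta)$ will be used. So we may fix public vectors that satisfy (2), and that satisfy Lemma 4 for these pairs with $\delta$ tending to zero slowly.

A **pattern** $\Gamma$ is a fixed weighted bipartite graph with equally many row and column vertices. Isolated vertices are allowed. The law $P_\Gamma$ is defined as follows.

- Embed the vertices of $\Gamma$ injectively and uniformly among the rows and columns. Their images are the *tags*. We use the same name for a vertex and its tag.
- Match the untagged rows to the untagged columns by a uniform bijection $\pi$. An untagged row $i$ has mean $s\sqrt x\,y_{\pi(i)}$.
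- A tagged row $i$ has mean $s\sum_ja_{ij}y_j$, summed over its edges $(i,j)$, where $a_{ij}$ is the edge weight.
- Add independent standard Gaussian noise to every row.

The empty pattern gives the original model.

A **chain** $C$ is a pattern with rows $i_0,\dots,i_m$ and columns $j_0,\dots,j_m$. It has edges $e_\ell=(i_\ell,j_\ell)$ of weights $a_\ell$, and edges $(i_{\ell-1},j_\ell)$ of weight $\theta=\sqrt x-1/\sqrt2$. A single edge is a chain with $m=0$. Define
$$
\operatorname{ex}(C)=\min_{0\le\ell\le\ell'\le m}\Big[\varphi(a_\ell)+\dots+\varphi(a_{\ell'})-(\ell'-\ell)\theta^2\Big].
$$
Under $P_{\Gamma\sqcup C}$, extend $\pi$ by $\pi(i_\ell)=j_\ell$. Let $O$ consist of the tags of $\Gamma$, the matching $\pi$, and all inputs. The second tool says that an added chain is lost among those that occur naturally.

**Lemma 5.** Suppose that $\operatorname{ex}(C)>0$.

(a) The laws of $O$ under $P_\Gamma$ and $P_{\Gamma\sqcup C}$ are at total variation distance $o(1)$.

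(b) Fix $u<\operatorname{ex}(C)$. Under $P_{\Gamma\sqcup C}$, any list of at most $n^u$ rows computed from $O$ and independent randomness contains $i_m$ with probability $o(1)$. The same holds for lists of columns and $j_m$.

The proof is in Appendix E.

### D.2 Invisible edges

An edge $e$ of $\Gamma$ is **$k$-invisible** if the joint law of the tags and the first $k$ rounds changes by $o(1)$ in total variation when $\Gamma$ is replaced by $\Gamma-e$. Deleting an edge keeps its endpoints.

For $e=(i,j)$, an **admissible list** is a set of columns computed from the first $k-1$ rounds, the tag $i$, the tags of the neighbours of $i$ in $\Gamma-e$, and independent randomness.

**Lemma 6 (Eliminating a round).** Let $k\le t$, and let $e=(i,j)$ have weight $a\in(0,1)$. Suppose that, for some $u>a^2$, every admissible list of size at most $n^u$ contains $j$ with $P_{\Gamma-e}$-probability $o(1)$. Then $e$ is $k$-invisible.

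*Proof.* Condition on the tags and $\pi$, so that the inputs are independent. For a $k$-round transcript $\tau$, let $S_v(\tau)$ be the set of inputs on which row $v$ sends its messages in $\tau$, given the preceding rounds of $\tau$. The transcript equals $\tau$ exactly when $X_v\in S_v(\tau)$ for every $v$.

Let $\nu$ be the mean of row $i$ under $\Gamma-e$, and put $S=S_i(\tau)-\nu$. Only row $i$ has different laws under the two patterns. So the likelihood ratio of the transcript is $\gamma_{asy_j}(S)/\gamma(S)$.

Let $U$ be the set of columns counted in Lemma 4, with $a^2+\eta\le u$. Put $U=\varnothing$ if $\gamma(S)<e^{-b'}$. The total variation distance is at most
$$
\mathbb E_{\Gamma-e}\Big(1-\frac{\gamma_{asy_j}(S)}{\gamma(S)}\Big)_+\le\delta+P_{\Gamma-e}[\gamma(S)<e^{-b'}]+P_{\Gamma-e}[j\in U].
$$

Once the other inputs are fixed, the possible sets $S_i(\tau)$ partition the input space of row $i$ into at most $2^{tb}$ parts. So the middle term is at most $2^{tb}e^{-b'}\le1/n$.

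The set $U$ depends only on $i$, $\nu$, the first $k-1$ rounds, and the $k$-th message of row $i$. Condition on the tags, $\pi$ and the first $k-1$ rounds. Under $P_{\Gamma-e}$, the input $X_i$ then has law $\gamma_\nu$ restricted to the inputs consistent with those rounds. This law can be sampled from the information allowed to an admissible list. Thus $(j,U)$ has the same law as $(j,U')$ for an admissible list $U'$, and the last term is $o(1)$. ∎

**Lemma 7 (Columns with one edge).** Let $k\le t$, and suppose that $r_\ell=h(r_{\ell-1})$ for $1\le\ell<k$. In any pattern, if $e$ is the only edge at column $j$ and its weight $a>0$ satisfies $a^2<r_{k-1}$, then $e$ is $k$-invisible.

*Proof.* We verify the hypothesis of Lemma 6, by induction on $k$. If $k=1$, then $j$ is uniform on $n-O(1)$ columns given the other tags, and any $u\in(a^2,1)$ works.

For $k\ge2$, choose $a'>0$ and $u$ with $a'^2<r_{k-2}$ and $a^2<u<\varphi(a')$. This is possible because $\varphi(\sqrt{r_{k-2}})=r_{k-1}$. Let $\Gamma_0=\Gamma-e$. Form $\Gamma_1$ by adding a disjoint edge $e'=(i',j')$ of weight $a'$, and let $\Gamma_2=\Gamma_1-e'$. Let $U$ be an admissible list for $e$, of size at most $n^u$. Writing $\approx$ for equality up to $o(1)$,
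$$
P_{\Gamma_0}[j\in U]\approx P_{\Gamma_1}[j\in U]\approx P_{\Gamma_2}[j\in U]=P_{\Gamma_2}[j'\in U]\approx P_{\Gamma_1}[j'\in U]\approx0.
$$
The first step is Lemma 5(a). The second and fourth hold because $e'$ is $(k-1)$-invisible. The third holds because $j$ and $j'$ are both isolated in $\Gamma_2$. The last is Lemma 5(b). ∎

**Lemma 8 (Chains).** Let $k$ be as in Lemma 7. Consider a chain with positive weights satisfying $a_0^2<r_{k-1}$ and $a_\ell^2<\frac12$ for $\ell\ge1$. Suppose that in a pattern $\Gamma$, the columns $j_0,\dots,j_\ell$ and rows $i_0,\dots,i_{\ell-1}$ have exactly the edges that they have in this chain. If $k+\ell\le t$, then $e_\ell$ is $(k+\ell)$-invisible in $\Gamma$.

*Proof.* The case $\ell=0$ is Lemma 7. For $\ell\ge1$, the edge $e_{\ell-1}$ is $(k+\ell-1)$-invisible in $\Gamma-e_\ell$, by induction. So we may delete it when checking the hypothesis of Lemma 6 for $e_\ell$.

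After both deletions, $(i_{\ell-1},j_\ell)$ is a separate component consisting of one edge of weight $\theta$. Its exponent is $\varphi(\theta)=\frac12$. An admissible list for $e_\ell$ uses neither tag of this component. Lemma 5(b) therefore gives the hypothesis of Lemma 6 for any $u\in(a_\ell^2,\frac12)$. ∎

### D.3 Proof of Theorem 3.3

By Appendix C.1, there is $k\in\{1,\dots,t\}$ such that the first $k$ steps of (1) apply $h$ and $r_t=r_k-m\Delta$, where $m=t-k$. If $m\ge1$, then $x>2$ and $r_k<\frac12$.

Take a chain $C$ with $m+1$ rows, and let $a_0^2\uparrow r_{k-1}$ and $a_\ell^2\uparrow\frac12$ for $\ell\ge1$. Then $\varphi(a_0)\to r_k$ and $\varphi(a_\ell)\to1-\theta^2$. Note that $\Delta=2\theta^2-1$. In the limit, the intervals in the definition of $\operatorname{ex}(C)$ satisfy the following bounds.

- An interval starting at $0$ has value at least $r_k-m\Delta=r_t$.
- Any other interval has value at least $1-\theta^2-(m-1)\Delta=\theta^2-m\Delta>r_t$.

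We may assume $\varepsilon<r_t$, and fix weights with $\operatorname{ex}(C)>r_t-\varepsilon$. By Lemma 8, $e_m$ is $t$-invisible in every pattern that has $C$ as a component.

We first show that
$$P_C[\hat\pi(i_m)=j_m]=o(1).\tag{8}$$
Fix $K$ and add $K-1$ disjoint copies of $C$. By Lemma 5(a), the probability changes by $o(1)$. Next delete $e_m$ from every copy, which again changes it by $o(1)$. The last row of each copy is now isolated. Permuting the remaining parts of the copies, while fixing these rows, is an automorphism of the pattern. So $\hat\pi(i_m)$ is equally likely to be any of the $K$ copies of $j_m$. The probability in (8) is thus at most $1/K+o(1)$, and $K$ was arbitrary.

Let $\mathcal A$ be the event that there are at most $n^{r_t-\varepsilon}$ errors. Let $U$ be the set of erroneous rows on $\mathcal A$, and the empty set otherwise. Both are functions of $O$. By Lemma 5(a), then (8) and Lemma 5(b),
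$$
P_\varnothing[\mathcal A]\le P_C[\mathcal A]+o(1)\le P_C[\hat\pi(i_m)=j_m]+P_C[i_m\in U]+o(1)=o(1).\qquad∎
$$

## Appendix E: Combinatorial analysis

*Proof of Lemma 3.* Consider
$$Q=\sum_H|H|\,n^{-\mathcal E(H)},$$
summed over all forks and cycles whose scores lie in $[-c_0,c_0]$. Here $|H|$ is the number of vertices.

With $m$ vertices, there are $O(m^2)$ shapes, at most $n^m$ labellings, and $(O(\log n))^{2m}$ choices of scores. Each row contributes at most two scores, and rows are independent. By (3), each choice contributes at most $m\,n^{-m(1+\eta-o(1))}$ to $\mathbb EQ$, uniformly in $m$. Hence
$$\mathbb EQ\le\sum_{m\ge1}O(m^3)\,n^{-m(\eta-o(1))}=o(1).$$
So $Q\le1$ with high probability, and this implies both claims. ∎

*Proof of Lemma 5.* The tags of $\Gamma$ and the matching $\pi$ have the same law under both patterns. Condition on them. Under $P_{\Gamma\sqcup C}$, the tuple $c=(i_0,\dots,i_m)$ is uniform on $N=(1+o(1))n^{m+1}$ possibilities. Let $L_c$ be the likelihood ratio of the inputs given $c$, relative to $P_\Gamma$. Expectations below are under $P_\Gamma$.

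Let $\mathcal A_c$ be the event that each of the $2m+1$ scores along the chain is within $\epsilon_n$ of its weight. If $\epsilon_n\to0$ slowly enough, (2) gives $\mathbb E[L_c\mathbf 1_{\mathcal A_c}]=1-o(1)$, uniformly in $c$. On $\mathcal A_c$, the formula for a Gaussian likelihood ratio gives
$$L_c=n^{D+o(1)},\qquad D=\sum_\ell(\sqrt x-a_\ell)^2+m\theta^2.$$
Put $\xi_c=L_c\mathbf 1_{\mathcal A_c}/N$. Disjoint tuples give independent variables.

Suppose that $c$ and $c'$ share $q\ge1$ rows. Let $D_0$ be the part of $D$ contributed by those entries of $c$ that also occur in $c'$. By (3),
$$\Pr[\mathcal A_c\cap\mathcal A_{c'}]\le n^{-2D+D_0+o(1)}.$$
The shared rows split into intervals of $c$, where consecutive rows are joined when the false pair between them is shared. Each interval contributes at least $\operatorname{ex}(C)>0$ to $q-D_0$. There are $O(1)$ types of overlap, and at most $n^{2(m+1)-q}$ pairs of tuples of each type. Therefore
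$$\sum_{c\cap c'\ne\varnothing}\mathbb E[\xi_c\xi_{c'}]\le n^{-\operatorname{ex}(C)+o(1)}.\tag{9}$$

It follows that $\sum_c\xi_c\to1$ in $L^2$. The likelihood ratio of $O$ is $\sum_cL_c/N\ge\sum_c\xi_c$, which proves (a).

For (b), let $\Xi_i$ be the sum of $\xi_c$ over tuples that end at $i$. By Cauchy–Schwarz and (9), a list $U$ contains $i_m$ with probability at most
$$o(1)+\mathbb E\sum_{i\in U}\Xi_i\le o(1)+\Big(n^u\sum_i\mathbb E\,\Xi_i^2\Big)^{1/2}=o(1).$$
The statement for columns follows because $O$ includes $\pi$. ∎

## Appendix F: Concentration inequalities

*Proof of Lemma 4.* Put $v_j=asy_j$ and $T=n^{a^2+\eta/2}$. Define
$$L_v(z)=e^{\langle v,z\rangle-|v|^2/2},\qquad \bar L_v=\min\{L_v,T\}.$$
Write $\mathbb E_S$ for expectation under $\gamma$ conditioned on $S$. Then $\mathbb E_SL_v=\gamma_v(S)/\gamma(S)$. Call $j$ *exceptional* if $\mathbb E_SL_{v_j}<1-\delta$.

**Planted matching.** Under $\gamma$, the variables $\bar L_{v_j}$ are independent, lie in $[0,T]$, and have mean $1-o(1)$. Suppose that $m$ columns are exceptional. By Markov's inequality, the sum of their variables is at most $(1-\delta/2)m$ with conditional probability at least $\delta/2$ given $S$. The Chernoff bound then gives
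$$\tfrac\delta2e^{-b'}\le e^{-\Omega(\delta^2m/T)}.$$
So $m=O(b'T)\le n^{a^2+\eta}$.

**Database alignment.** Now the $v_j$ are independent with law $\mathcal N(0,\Lambda)$, where $\operatorname{tr}\Lambda=O(\log n)$. Put $\lambda=\|\Lambda\|$. Condition 2 gives $\lambda b'\log n\to0$, and hence $b'\|\Lambda\|_F^2\to0$.

*Step 1: a fixed set.* Fix $S$ with $\gamma(S)\ge e^{-b'}$, and let $v\sim\mathcal N(0,\Lambda)$. We claim that, uniformly in $S$,
$$\gamma_v(S)=(1+o(1))\gamma(S)\quad\text{with probability }1-O(n^{-3}).\tag{10}$$

Let $R$ be the density of $\mathcal N(0,I+\Lambda)$ relative to $\gamma$. In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_\ell$,
$$\log R(z)=\sum_\ell\frac{\lambda_\ell}{2(1+\lambda_\ell)}(z_\ell^2-1)+O(\|\Lambda\|_F^2).$$
The standard moment bounds for sums of centred chi-square variables give
$$\|\log R\|_{2b'}=O\big(\sqrt{b'}\|\Lambda\|_F+b'\lambda\big)=o(1),\qquad \|R\|_{2b'}=e^{O(b'\|\Lambda\|_F^2)}=O(1),$$
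with norms taken under $\gamma$. Since $|R-1|\le(1+R)|\log R|$, we get $\|R-1\|_{b'}=o(1)$. Hölder's inequality and $\gamma(S)^{-1/b'}\le e$ then give
$$\mathbb E\,\gamma_v(S)=\int_SR\,d\gamma=(1+o(1))\gamma(S).$$

Next let $\psi(v)=\sqrt{2\log(1/\gamma_v(S))}$. The gradient of $\log\gamma_v(S)$ is the mean of a standard Gaussian vector conditioned on an event of probability $\gamma_v(S)$. Its norm is therefore at most $\psi(v)$, so $\psi$ is $1$-Lipschitz. By Gaussian concentration, $\psi(v)=\bar\psi+\xi$, where $\bar\psi$ is the mean and $\xi$ is sub-Gaussian with variance proxy $\lambda$. Jensen's inequality and the sub-Gaussian bound give
$$e^{-(\bar\psi^2+\lambda)/2}\le\mathbb E\,\gamma_v(S)\le e^{-(1-\lambda)\bar\psi^2/2}.$$
Hence $\bar\psi^2=O(b')$ and $e^{-\bar\psi^2/2}=(1+o(1))\gamma(S)$. With probability $1-O(n^{-3})$ we have $|\xi|\le\sqrt{6\lambda\log n}$, and then $\psi(v)^2=\bar\psi^2+o(1)$. This proves (10).

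The same proof applies to $(1+c)v$, where $c=\eta/4$. Also $|v|^2/2=(a^2+o(1))\log n$ with probability $1-O(n^{-3})$. On these events,
$$
\mathbb E_S[L_v-\bar L_v]\le T^{-c}\,\mathbb E_SL_v^{1+c}=T^{-c}e^{c(1+c)|v|^2/2}\,\frac{\gamma_{(1+c)v}(S)}{\gamma(S)}=o(1).
$$
Therefore
$$\mathbb E_S\bar L_v\ge1-o(1)\quad\text{with probability }1-O(n^{-3}).\tag{11}$$

*Step 2: all sets at once.* Let $q=\lceil T\log^2n\rceil$ and $m=\lceil b'q\rceil$, so that $m\le n^{a^2+\eta}$. For a tuple $\mathbf z=(z_1,\dots,z_q)$, call a vector $v$ *deficient* if
$$\frac1q\sum_{\ell=1}^q\bar L_v(z_\ell)<1-\frac\delta2.$$
Let $f(\mathbf z)$ be the probability that a fresh $v\sim\mathcal N(0,\Lambda)$ is deficient. Let $\mathcal Z$ be the set of tuples for which $f(\mathbf z)\le n^{-2}$ and at least $m$ of $v_1,\dots,v_n$ are deficient. Since the $v_j$ are independent,
$$\mathbb E\,\gamma^{\otimes q}(\mathcal Z)\le\binom nm n^{-2m}\le n^{-m}.$$

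Now fix the $v_j$, and suppose that some $S$ with $\gamma(S)\ge e^{-b'}$ has $m$ exceptional columns. Draw $z_1,\dots,z_q$ independently from $\gamma$ conditioned on $S$. By the Chernoff bound, every exceptional column is deficient, except with probability $n^{-\omega(1)}$. By (11) and the Chernoff bound, $\mathbb Ef(\mathbf z)=O(n^{-3})$. Thus $\mathbf z\in\mathcal Z$ with probability at least $\frac12$, and so
$$\gamma^{\otimes q}(\mathcal Z)\ge\tfrac12e^{-b'q}.$$
By Markov's inequality, this happens with probability at most $2e^{b'q}n^{-m}=o(1)$ over the $v_j$. ∎
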